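\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Linear images of MPEC tangent cones under the Gfrerer--Ye constraint qualification: universality and a sharp lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much first-order structure is guaranteed by the constraint qualification of Gfrerer and Ye for mathematical programs with equilibrium constraints (MPECs). We show that the linear images of the tangent cones occurring under this qualification are exactly the semialgebraic cones, and we determine how degenerate the lower level has to be. For $k\ge2$, multiplier sets of dimension $k$ produce every semialgebraic cone of dimension $k$. Multiplier sets of smaller dimension never produce the boundary of the $p$-norm cone in $\R^{k+1}$ for even $p\ge2^{k-1}+k$, whatever the number of variables and constraints. As a consequence of the construction, B-stationarity cannot in general be characterized by finitely many linear or semidefinite multiplier systems, even when the qualification holds and the multiplier set has dimension three.
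\end{abstract}

\section{Introduction}
Consider the mathematical program with equilibrium constraints
\begin{align*}
\mbox{(MPEC)}\qquad\min\quad&F(x,y)\\
\mbox{s.t.}\quad&0\in\phi(x,y)+\widehat N_\Gamma(y),\qquad G(x,y)\le0,
\end{align*}
where $x\in\R^n$, $y\in\R^m$, and $\widehat N_\Gamma$ is the regular normal cone to $\Gamma:=\{y\mid g(y)\le0\}$. The maps $F,\phi,G$ are $C^1$ and $g$ is $C^2$. We denote the feasible set by $\Omega$, its tangent cone at the reference point by $T_\Omega$, and the set of lower level multipliers there by $\Lambda$.

Gfrerer and Ye \cite{GY} showed that when $\Lambda$ is not a singleton, the KKT reformulation of (MPEC) may violate the Guignard constraint qualification at every multiplier. They therefore worked with (MPEC) itself and gave a point-based condition for its metric subregularity, which we call (GY). Under (GY) the cone $T_\Omega$ is given by an explicit formula, based on the graphical derivative of $\widehat N_\Gamma$ computed in \cite{GO,CH,GY}.

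One would like to get more out of this formula. If the multiplier is unique, it describes a finite union of polyhedral cones, so that B-stationarity amounts to finitely many linear multiplier systems. Constant rank assumptions lead to a similar piecewise linear structure \cite{PR,RD}. In general the cone is not polyhedral, and the optimality conditions of \cite{Gfr,GY20} deal with this under additional assumptions such as 2-nondegeneracy. To our knowledge it has not been determined which cones can actually occur.

The purpose of this paper is to settle this question up to linear images. These are the relevant objects when the objective depends on only some of the variables. We first show that the linear images of $T_\Omega$ under (GY) are exactly the semialgebraic cones, and that bilevel programs with a convex lower level already produce all of them (Theorem \ref{ThBilevel}). Our main result (Theorems \ref{ThUpper} and \ref{ThLower}) is the following sharp form of this universality.
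\begin{quote}
\emph{Let $k\ge2$ and $s\ge0$. Every semialgebraic cone of dimension $k$ is a linear image of $T_\Omega$ for some MPEC satisfying {\rm(GY)} with $\dim\Lambda\le s$ if and only if $s\ge k$.}
\end{quote}
The threshold does not depend on the degree of the cone or on its ambient dimension. The programs we construct have the form of \cite[Example 1]{GY}, with more variables and some sign constraints. Those attaining $s=k$ have a monotone but nonsymmetric $\nabla_y\phi$, and we do not claim that $s=k$ suffices in the symmetric case. The lower bound holds for all MPECs satisfying (GY). The obstruction behind it is the gonality of algebraic curves.

Universality theorems are known for linkages \cite{KM}, for Nash equilibria \cite{Dat,VV}, and for value functions of polynomial bilevel programs \cite{BLPV}. Piecewise affine maps can be represented by parametric linear and quadratic programs \cite{HGL,LLY}. These results do not concern tangent cones under a constraint qualification, nor the dimension of the multiplier set. We borrow from this area the device of replacing polynomial equations by quadratic ones, and from control theory the linear fractional representation of rational matrices \cite{ZDG}. The lower bound uses a theorem of \cite{BDELU}, and the consequences for multiplier rules use \cite{Sch,BKT}.

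Section 2 collects the preliminaries. Section 3 treats bilevel programs and the consequences for multiplier rules and reformulations. Section 4 contains the construction with $s=k$, and Section 5 the lower bound.

Our notation is as follows. Cones contain the origin and need not be convex or closed. A square matrix $B$, symmetric or not, is positive definite if $z^TBz>0$ for all $z\ne0$, and similarly for semidefinite. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$, ${\rm ri}$ for the relative interior, and $\one$ for a vector of ones. Standard facts on semialgebraic sets and their dimension can be found in \cite{BCR}.

\section{Definitions and preliminary results}
We take the reference point to be the origin and delete the constraints that are inactive there. The origin is \emph{B-stationary} if $\nabla F(0)z\ge0$ for all $z\in T_\Omega$. Let $\phi_x,\phi_y,G_x,G_y$ be the partial Jacobians at the origin, let $\nabla G:=(G_x,G_y)$, and put
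\begin{gather*}
\Lambda:=\{\lambda\ge0\mid\nabla g(0)^T\lambda=-\phi(0)\},\qquad H(\lambda):=\nabla^2(\lambda^Tg)(0),\\
K:=\{v\mid\nabla g(0)v\le0,\ \phi(0)^Tv=0\},\qquad K^+:={\rm span}\,K.
\end{gather*}
Let $\E$ be the set of extreme points of $\Lambda$ and $\Lambda_0:={\rm conv}\,\E$. For $v\in K$ let $\Lambda(v)$ be the set of maximizers of $v^TH(\lambda)v$ over $\Lambda$. The \emph{linearized cone} $L$ consists of all $(u,v)\in\R^n\times K$ with $\nabla G(u,v)\le0$ and
\begin{equation}\label{EqLin}
0\in\phi_xu+\phi_yv+H(\lambda)v+N_K(v)\quad\mbox{for some }\lambda\in\Lambda(v).
\end{equation}
A system of inequalities satisfies the \emph{metric subregularity constraint qualification} (MSCQ) at a point if, near that point, the distance to its solution set is at most a constant times the constraint violation.

\begin{definition}
Condition {\rm(GY)} holds if
\begin{enumerate}
\item[(i)] each of the systems $g\le0$ and $G\le0$ satisfies MSCQ at the origin;
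\item[(ii)] $\eta\ge0$ and $G_x^T\eta=0$ imply $G_y^T\eta=0$;
\item[(iii)] one has $w^T(\phi_y+H(\lambda))w-\eta^TG_yw>0$ whenever $0\ne(u,v)\in L$, $\lambda\in\E\cap\Lambda(v)$, $\eta\ge0$ and $w\ne0$ satisfy
\[\phi_x^Tw=G_x^T\eta,\qquad\eta^T\nabla G(u,v)=0,\qquad\nabla g_i(0)w=0\ \mbox{ if }\lambda_i>0.\]
\end{enumerate}
\end{definition}
The last requirement on $w$ is met by every $w\in K^+$. Indeed, for $v\in K$ the nonpositive numbers $\lambda_i\nabla g_i(0)v$ add up to zero.

\begin{theorem}[{\cite[Theorems 4 and 5]{GY}, \cite[Proposition 4.3]{GM}}]\label{ThGY}
Under {\rm(GY)} the constraint mapping of (MPEC) is metrically subregular at the origin, $T_\Omega=L$, and $\Lambda(v)\ne\emptyset$ for every $v\in K$.
\end{theorem}

By the Tarski--Seidenberg theorem, every linear image of $T_\Omega$ is then a semialgebraic cone. All our examples belong to the following class.

\begin{definition}
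A \emph{standard model of order $s$} has $y=(z,r)\in\R^N\times\R$ and
\[\phi(x,y)=(Bz-Ax,\,-1),\qquad
\Gamma=\{(z,r)\mid r+\tfrac12z^TQ_iz\le0\ (i=0,\dots,s),\ z_j\ge0\ (j\in I)\}.\]
Here $B$ and the symmetric matrices $Q_i$ are positive semidefinite, and every $B+Q_i$ is positive definite. The upper level constraint is $x\ge0$ or is absent.
\end{definition}
If $B=0$, this is a bilevel program whose follower minimizes $r-z^TAx$ over the fixed convex set $\Gamma$.

\begin{lemma}\label{LemModel}
A standard model of order $s$ satisfies {\rm(GY)}, and $\dim\Lambda=s$. For every $x$ the lower level has a unique solution $(z(x),r(x))$, and $T_\Omega$ consists of the points $(x,z(x),0)$ with $x$ satisfying the upper level constraint.
\end{lemma}
\begin{proof}
The set $\Gamma$ has a Slater point, $G$ is linear and $G_y=0$. This gives (i) and (ii). At the origin the multipliers of the sign constraints vanish and the others fill the unit simplex in $\R^{s+1}$. At its $i$th vertex, (iii) follows from positive definiteness of $B+Q_i$.

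Put $\theta(z):=\frac12\max_iz^TQ_iz$. The KKT conditions read
\[r=-\theta(z),\qquad Ax\in Bz+\partial\theta(z)+N_{\{z_I\ge0\}}(z).\]
The operator on the right is maximal monotone, strongly monotone and positively homogeneous. Hence $z(\cdot)$ is single-valued, Lipschitz and positively homogeneous, and $r(x)=O(\norm x^2)$. The formula for $T_\Omega$ follows.
\end{proof}

Next we break a cone into simple pieces. Let $\C\subset\R^d$ be a semialgebraic cone of dimension at most $k$, where $k\ge1$.

\begin{definition}
A \emph{chart} of $\C$ is a pair of polynomial maps $P:\R^k\to\R$ and $R:\R^k\to\R^d$ such that $P$ is irreducible, $P(0)=0$, $\nabla P(0)\ne0$, and $R(t)\in\C$ for all zeros $t$ of $P$ near $0$. A cone \emph{absorbs} the chart if it contains $R(t)$ for all zeros $t$ of $P$ in some neighborhood of $0$.
\end{definition}

\begin{lemma}\label{LemCharts}
If for every chart of $\C$ one chooses a cone absorbing it, then finitely many of these cones cover $\C$.
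\end{lemma}
\begin{proof}
We may assume $\C\ne\{0\}$. The intersection of $\C$ with the unit sphere is a finite union of sets $\{f=0,f_1>0,\dots,f_l>0\}$ given by polynomials. By including the equations of its Zariski closure we can arrange that $\{f=0\}$ is compact and of dimension at most $k-1$. The same is then true of the algebraic set
\[Y:=\{(c,a)\mid f(c)=0,\ f_i(c)=a_i^2,\ i=1,\dots,l\}.\]
The map $(c,a)\mapsto f_1(c)\cdots f_l(c)\,c$ sends $Y$ into $\C$, and its image generates all rays through the piece under consideration.

Apply resolution of singularities \cite{Hir} to the components of the Zariski closure of $Y$, then to those of their singular loci, and so on. Resolutions are proper and are isomorphisms over the smooth locus. Thus $Y$ is a finite union of regular images of compact sets, each of which is the set of real points of a smooth variety of dimension at most $k-1$. After multiplying by circles we may assume that this dimension is $k-1$.

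Every real point of such a variety has a Zariski neighborhood isomorphic to an open part of a hypersurface $\{P=0\}$ in $k$-space on which $\nabla P\ne0$. This is the local standard form of \'etale maps \cite[Tag 00UE]{Stacks}. Translate the point to $0$, keep the irreducible factor of $P$ vanishing there, and multiply the resulting rational map into $\C$ by the square of its denominator. This gives a chart at every point, and compactness completes the proof.
\end{proof}

Finitely many pieces will be joined by a linear switch. For $x=(x^1,\dots,x^J)\ge0$, split into blocks, put
\begin{equation}\label{EqSwitch}
\tilde x^j:=x^j-\Big(\sum_{i\ne j}\one^Tx^i\Big)\one.
\end{equation}
If $\tilde x^j$ has a positive entry, then $\one^Tx^j>\frac12\one^Tx$. Hence this happens for at most one $j$. Moreover $\tilde x^j=x^j$ if all other blocks vanish.

\section{Failure of multiplier rules and of smooth reformulations}
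If no attention is paid to $\dim\Lambda$, universality has a short proof.

\begin{theorem}\label{ThBilevel}
A set $\C\subset\R^d$ is a linear image of $T_\Omega$ for some MPEC satisfying {\rm(GY)} if and only if it is a semialgebraic cone. The MPEC can be taken to be a standard model with $B=0$.
\end{theorem}
\begin{proof}
Necessity was noted after Theorem \ref{ThGY}. Let $(P,R)$ be a chart of $\C$ and let $D$ bound the degrees of $P$ and $R$. Introduce a variable $z_\alpha$ for each monomial $t^\alpha$ of degree at most $D$. Replacing $t^\alpha$ by $z_\alpha$ turns $P,R$ into linear maps $\hat P,\hat R$.

Let $q_1,\dots,q_l$ be the quadratic form $z_0\hat P(z)$ together with one form $z_0z_\alpha-z_\beta z_{\alpha-\beta}$, where $|\beta|=1$ and $\beta\le\alpha$, for each $|\alpha|\ge2$. Scale them so that $\chi(z):=\max_i|q_i(z)|\le\norm z^2/10$. They vanish at $e=(1,0,\dots,0)$ and have linearly independent gradients there. Near $e$ their common zeros form the manifold $V$ of all points $h(t^\alpha)_\alpha$ with $P(t)=0$ and $(h,t)$ near $(1,0)$. In particular $\hat R(V)\subset\C$.

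The map $(z,\nu)\mapsto z+\sum\nu_i\nabla q_i(z)$ on $V\times\R^l$ is a local diffeomorphism at $(e,0)$. For $\norm\nu_1\le1$ the sum is a subgradient of $\chi$ at $z\in V$. Hence, for all $w$ in a neighborhood $W$ of $e$, the strongly convex function $\frac12\norm{z-w}^2+\chi(z)$ has its minimizer in $V$. By homogeneity, $\hat R$ maps the minimizer into $\C$ for every $w\in\R_+W$.

Choose a square matrix $U$ with $\norm U\le1$ that maps the nonnegative orthant onto a subcone of $\R_+W$ having $e$ in its interior. Consider
\begin{equation}\label{EqBlock}
\min_{b\ge0,\,z}\ \tfrac12\norm{b-\tilde x}^2+\tfrac12\norm{z-Ub}^2+\chi(z).
\end{equation}
Its solution always satisfies $\hat Rz\in\C$. It is $(0,0)$ if $\tilde x\le0$, and it is $(\tilde x,U\tilde x)$ if $\tilde x\ge0$ and $U\tilde x\in V$. So the outputs $\hat Rz$ for $\tilde x\ge0$ form a cone absorbing the chart.

Select finitely many charts by Lemma \ref{LemCharts} and add the objectives \eqref{EqBlock}, with separate variables $(b^j,z^j)$ and the inputs \eqref{EqSwitch}. Since $\frac12\norm b^2+\frac12\norm{z-Ub}^2\ge\frac14\norm z^2$, the sum is a maximum of finitely many positive definite quadratic forms, minus $\sum_j(b^j)^T\tilde x^j$, plus a function of $x$ alone. Its epigraph form is a standard model with $B=0$. For $x\ge0$ at most one $z^j$ is nonzero. By Lemma \ref{LemModel}, the linear map $\sum_j\hat R^jz^j$ sends $T_\Omega$ onto $\C$.
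\end{proof}

Applying the theorem to a dual cone gives the following.

\begin{corollary}
For every closed convex semialgebraic cone $\mathcal K\subset\R^d$ there are a standard model with $B=0$ and a linear map $\pi$ such that, for $f\in C^1(\R^d)$, the origin is B-stationary for $F=f\circ\pi$ if and only if $\nabla f(0)\in\mathcal K$.
\end{corollary}

Here is an explicit instance without upper level constraints.

\begin{example}\label{ExCop}
Let $x\in\R^5$. The follower chooses $b\in\R^5_+$ and $Z\in\R^{5\times5}$ so as to minimize
\[\norm b^2+\norm Z_F^2+\max_{i,j}\big|\tfrac12hZ_{ij}-\tfrac18b_ib_j\big|-x^Tb,\qquad h:=\one^Tb.\]
Since $\sqrt5/4+1/8<1$, the epigraph form is a standard model with $B=0$.

For $b=0$ the best $Z$ is $0$. For $b\ne0$ it is $Z=bb^T/(4h)$: the subdifferential of the maximum at this $Z$ is the $\ell_1$-ball of radius $h/2$, and $\norm{2Z}_1=h/2$. The remaining convex function of $b$ is smooth at $b\ne0$, so every $b\ge0$ is optimal for some $x$. Thus $Z$ ranges over $\{aa^T\mid a\ge0\}$.

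Let $F_M:=\langle M,Z\rangle$ with $M$ symmetric. If $M$ is copositive, the origin is a global minimizer of $F_M$ on $\Omega$. Otherwise it is not B-stationary.
\end{example}

By a \emph{semidefinite multiplier rule} for a fixed feasible set we mean a finite combination, by ``and'' and ``or'', of linear matrix inequalities in $\nabla F(0)$ and in existentially quantified auxiliary variables. This includes S- and M-stationarity and the branchwise KKT conditions at finitely many fixed lower level multipliers.

By a \emph{smooth lift} we mean a set $\widetilde\Omega=\{\zeta\mid\Phi(\zeta)\in\mathcal D\}$, a point $\bar\zeta\in\widetilde\Omega$, and a map $\Psi$ with $\Psi(\widetilde\Omega)\subset\Omega$ and $\Psi(\bar\zeta)=0$. Here $\Phi,\Psi$ are $C^1$ and $\mathcal D$ is a finite union of convex polyhedra. The lift satisfies the \emph{Guignard condition} if $T_{\widetilde\Omega}(\bar\zeta)$ and $\nabla\Phi(\bar\zeta)^{-1}T_{\mathcal D}(\Phi(\bar\zeta))$ have the same polar. The KKT reformulation at a given multiplier is a smooth lift.

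\begin{proposition}\label{PropNoRule}
In Example \ref{ExCop}, no semidefinite multiplier rule characterizes B-stationarity. Moreover, given finitely many smooth lifts satisfying the Guignard condition, there is an $M$ such that every $\bar\zeta$ is B-stationary for $F_M\circ\Psi$ while the origin is not B-stationary for $F_M$.
\end{proposition}
\begin{proof}
The matrices $M$ accepted by such a rule form a finite union of spectrahedral shadows, that is, of projections of solution sets of linear matrix inequalities. If this union is convex, it is itself a spectrahedral shadow \cite{NS}. The cone of copositive $5\times5$ matrices is not one \cite{BKT}.

Under the Guignard condition, the matrices $M$ for which all the points $\bar\zeta$ are B-stationary form a convex polyhedral cone. It contains the copositive cone, and hence contains it strictly.
\end{proof}

So the loss of the Guignard condition observed in \cite[Section 3]{GY} cannot in general be repaired by another smooth lift without creating spurious stationary points. A related obstruction for lifts by manifolds appears in \cite{LKB}.

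\section{Sufficiency of a multiplier set of dimension $k$}
The proof of Theorem \ref{ThBilevel} spends one multiplier on each monomial. We now use the multipliers themselves as coordinates of the chart. One of them will solve the equation $P=0$, and the other $k-1$ will act as parameters. The difficulty is to do so while keeping all matrices positive definite. This is the purpose of the sign condition in the next lemma.

\begin{lemma}\label{LemSecular}
Let $\sigma_1=0,\sigma_2,\dots,\sigma_D$ be distinct complex numbers forming a set closed under conjugation. There are real numbers $c_i,w_i$ with $c_iw_i<0$, $i=1,\dots,N$, and a real polynomial $\rho$ with $\rho(0)=0$, such that the numbers $a_l:=\rho(\sigma_l)$ are zeros of
\[\psi(\mu):=\sum_{i=1}^N\frac{w_i}{(\mu-c_i)^2}\]
and both matrices $\big((a_l-c_i)^{-1}\big)$ and $\big((a_l-c_i)^{-2}\big)$ have rank $D$.
\end{lemma}
\begin{proof}
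Start with
\[\psi_0(\mu)=\frac1{(\mu+1)^2}-\frac4{(\mu-2)^2}=\frac{-3\mu(\mu+4)}{(\mu+1)^2(\mu-2)^2}.\]
Add terms $\varepsilon(\mu-c)^{-2}$ for $D$ points $c<-4$ and for $D$ points $c\in(-4,-1)$. At $\mu=c+\sqrt\varepsilon\,\tau$ the sum converges to $\psi_0(c)+\tau^{-2}$ as $\varepsilon\downarrow0$, locally uniformly in $\tau\ne0$. This limit has two simple zeros, which are real for the first group of points and nonreal for the second.

Simple zeros persist under small perturbations, and real ones remain real by symmetry. For small $\varepsilon$ we can therefore choose distinct simple zeros $a_1,\dots,a_D$, with $a_1$ close to $0$, such that $\sigma_l\mapsto a_l$ commutes with conjugation.

The functions $c\mapsto(a_l-c)^{-2}$ are linearly independent. Hence there are $D$ further negative numbers $c$ at which their values form an invertible matrix. Add these as poles with very small positive weights. The chosen zeros move slightly, and the second rank condition now holds. The first holds because square Cauchy matrices are invertible. Finally translate $\mu$ so that $a_1=0$, which preserves the signs of the poles, and obtain $\rho$ by interpolation.
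\end{proof}

Let $\OO$ be the local ring of real rational functions of $t\in\R^{k-1}$ that are regular at $0$, and let $\mathfrak m$ be its maximal ideal.

\begin{lemma}\label{LemOne}
Let $(P,R)$ be a chart. There are linear coordinates $(t,\sigma)\in\R^{k-1}\times\R$ in which $\{P=0\}$ is near $0$ the graph of an analytic function $\sigma(t)$, with the following property. There exist a matrix $B_1(t)$ over $\OO$ with $B_1(0)$ positive definite, a constant symmetric matrix $S$, a constant vector $e$, and analytic functions $z(t),\mu_k(t)$ near $0$ with $\mu_k(0)=0$, such that
\begin{equation}\label{EqOne}
(B_1(t)+\mu_k(t)S)z(t)=e,\qquad z(t)^TSz(t)=0.
\end{equation}
The first entry of $z(t)$ is $1$, and its last $d$ entries are $R(t,\sigma(t))$.
\end{lemma}
\begin{proof}
Let $D=\deg P$. The polynomial $P(\sigma a)/\sigma$ in $(a,\sigma)\in\R^k\times\R$ is irreducible. Indeed, it is not divisible by $\sigma$, and $a\mapsto\sigma a$ defines an automorphism of $\R[a,\sigma,\sigma^{-1}]$. For generic $a$ it therefore has $D-1$ distinct nonzero roots in $\sigma$. Take such an $a$ as the last coordinate direction. Up to a constant factor, $P(t,\sigma)$ is then monic in $\sigma$, and $P(0,\cdot)$ has simple roots $\sigma_1=0,\sigma_2,\dots,\sigma_D$.

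The algebra $\mathcal A:=\OO[\sigma]/(P)$ is a free $\OO$-module of rank $D$. Associate with each element its vector of values at the points $(0,\sigma_l)$. An element lies in $\mathfrak m\mathcal A$ if this vector is zero, and it is invertible if no entry is zero. By Nakayama's lemma, a family generates the module $\mathcal A$ if its vectors span $\mathbb C^D$.

Apply Lemma \ref{LemSecular} and put $\mu_k:=\rho(\sigma)\in\mathcal A$. Each of the families $(\mu_k-c_i)^{-1}$ and $(\mu_k-c_i)^{-2}$ generates $\mathcal A$, and $\psi(\mu_k)\in\mathfrak m\mathcal A$. Express $\psi(\mu_k)$ through the second family with coefficients in $\mathfrak m$ and subtract. This gives $\omega_i\in\OO$ with
\[\omega_i(0)=w_i,\qquad\sum_i\omega_i(\mu_k-c_i)^{-2}=0\quad\mbox{in }\mathcal A.\]
From now on we evaluate elements of $\mathcal A$ along $\sigma=\sigma(t)$. The functions $\zeta_i:=(\mu_k-c_i)^{-1}$ and $\zeta_i':=0$ satisfy
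\[(-c_i\omega_i+\mu_k\omega_i)\zeta_i=\omega_i,\qquad(1-\mu_k\omega_i)\zeta_i'=0,\qquad\sum_i\omega_i(\zeta_i^2-\zeta_i'^2)=0.\]
The part of the linear system without $\mu_k$ is positive definite at $t=0$, since $c_iw_i<0$. The coefficient of $\mu_k$ is the matrix of the quadratic form in the last equation.

In the variables $\omega_i(\zeta_i+\zeta_i')$ and $\zeta_i-\zeta_i'$ this form has constant coefficients. The change of variables is invertible over $\OO$, and the corresponding congruence yields
\[(B_0(t)+\mu_kS_0)\hat z=e_0(t),\qquad\hat z^TS_0\hat z=0,\]
with $B_0,e_0$ over $\OO$, $B_0(0)$ positive definite, and $S_0$ constant. Since the $\zeta_i$ generate $\mathcal A$, we have $R(t,\sigma(t))=R_0(t)\hat z$ for a matrix $R_0$ over $\OO$.

Now let $z:=(h,\hat z,o)$ solve
\[Mh=M,\qquad(B_0(t)+\mu_kS_0)\hat z-e_0(t)h=0,\qquad M^{-1}(o-R_0(t)\hat z)=0.\]
This has the form \eqref{EqOne}. By Young's inequality, $B_1(0)$ is positive definite when the constant $M$ is large.
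\end{proof}

We next remove the dependence of the matrix on $t$. Fix a simplex $\Delta\subset\R^k$ with vertices $\mu^0,\dots,\mu^k$ and with $0$ in its interior.

\begin{lemma}\label{LemBlock}
For every chart of $\C$ there are constant matrices $B,A,\Pi$ and symmetric matrices $S_1,\dots,S_k$ with the following properties, where $S(\mu):=\sum_j\mu_jS_j$.
\begin{enumerate}
\item[(a)] $z^TBz\ge3\norm z^2$ for all $z$, and $\norm{S(\mu)}\le1$ for $\mu\in\Delta$.
\item[(b)] For each $b\in\R^k_+$ there is a solution $(z(b),\mu(b))$, with $\mu(b)\in\Delta$, of
\begin{equation}\label{EqSystem}
(B+S(\mu))z=Ab,\qquad z^TS_jz=0\quad(j=1,\dots,k).
\end{equation}
\item[(c)] The vectors $\Pi z(b)$ form a subcone of $\C$ that absorbs the chart.
\end{enumerate}
\end{lemma}
\begin{proof}
Start from Lemma \ref{LemOne}. If $k=1$, only the rescaling at the end of the proof is needed, so let $k\ge2$. Every matrix over $\OO$ has a linear fractional representation
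\[B_1(t)=B_1(0)+C_1T(t)(I-C_2T(t))^{-1}C_3,\]
where $C_1,C_2,C_3$ are constant and $T(t)$ is diagonal with each diagonal entry equal to one of the $t_j$. Indeed, such representations exist for constants and coordinates, and they are preserved under block formation, sums, products, and inversion of matrices invertible at $0$; see \cite[Chapter 10]{ZDG}.

For every $j<k$ append one more diagonal entry $t_j$ to $T$. Let the new row of $C_3$ select the first entry of $z$, and pad $C_1,C_2$ with zeros. This does not change $B_1$. Let $I_j$ be the set of positions of $t_j$ in $T$.

Fix a small $\delta>0$. For $\mu'=(\mu_1,\dots,\mu_{k-1})$ near $0$ put $t_j:=\delta\mu_j/(1+\mu_j)$, $z:=z(t)$, $\mu_k:=\mu_k(t)$, and
\[a:=(I-C_2T(t))^{-1}C_3z,\qquad z':=(I+T(\mu'))^{-1}a,\qquad z_j'':=\Big(\delta\sum_{i\in I_j}z_i'^2\Big)^{1/2}.\]
The appended entries of $z'$ equal $1/(1+\mu_j)$. Moreover $T(t)a=\delta(a-z')$, and so
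\[a=(I-\delta C_2)^{-1}(C_3z-\delta C_2z')\]
is a linear function of $(z,z')$ with constant coefficients. With this expression for $a$, and with $x_j(\mu'):=(1-\mu_j)z_j''$, we have
\begin{align*}
B_1(0)z+\delta C_1(a-z')+\mu_kSz&=e,\\
\delta(z'-a)+\delta T(\mu')z'&=0,\\
z_j''-\mu_jz_j''&=x_j(\mu')\qquad(j<k).
\end{align*}
In the variable $\mathbf z=(z,z',z'')$ this reads $(B+S(\mu))\mathbf z=(e,0,x(\mu'))$. Here $S_k$ is the matrix of the form $z^TSz$, and for $j<k$ the matrix $S_j$ is that of $\delta\sum_{i\in I_j}z_i'^2-z_j''^2$. All $k$ forms vanish at our solution. For arbitrary $\mathbf z$,
\[\mathbf z^TB\mathbf z=z^TB_1(0)z+\delta\norm{z'}^2+\norm{z''}^2+O(\delta)\norm z(\norm z+\norm{z'})+O(\delta^2)\norm{z'}^2,\]
so $B$ is positive definite for small $\delta$.

Suppose that $(\mathbf z,\mu)$ and $(\tilde{\mathbf z},\tilde\mu)$ are two of our solutions with the same right-hand side. Subtract the equations and multiply by $\mathbf z-\tilde{\mathbf z}$. Since the forms vanish at both points, we obtain
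\[(\mathbf z-\tilde{\mathbf z})^T\big(B+\tfrac12S(\mu+\tilde\mu)\big)(\mathbf z-\tilde{\mathbf z})=0.\]
For small multipliers this gives $\mathbf z=\tilde{\mathbf z}$, and the appended entries give $\mu'=\tilde\mu'$. By invariance of domain, $\mu'\mapsto x(\mu')$ is a homeomorphism from a neighborhood of $0$ onto a neighborhood of $x(0)$ in $\R^{k-1}$.

Multiply the system by a large constant, and then scale the $S_j$ down and $\mu$ up by a common factor, so that (a) holds. Choose a simplex containing $x(0)$ in its interior, so small that at all its points the rescaled multiplier lies in $\Delta$ and $R(t,\sigma(t))\in\C$. Let the $k$ columns of $A$ be the right-hand sides belonging to its vertices, and let $\Pi$ select the entries $R(t,\sigma(t))$. For fixed $\mu$, system \eqref{EqSystem} is homogeneous in $(z,b)$. This gives (b) and (c).
\end{proof}

\begin{theorem}\label{ThUpper}
Let $k\ge1$. Every semialgebraic cone of dimension at most $k$ is a linear image of $T_\Omega$ for a standard model of order $k$. In particular {\rm(GY)} holds and $\dim\Lambda=k$.
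\end{theorem}
\begin{proof}
By Lemmas \ref{LemCharts} and \ref{LemBlock} there are finitely many systems $(B^j,A^j,\Pi^j,S^j(\cdot))$ whose output cones have union $\C$. For $\zeta=(b^j,z^j)_j$ and $x=(x^j)_j$, with $b^j,x^j\in\R^k$, define
\[\mathbf B\zeta:=(Mb^j,\,B^jz^j-A^jb^j)_j,\qquad\mathbf S(\mu)\zeta:=(0,\,S^j(\mu)z^j)_j,\qquad\mathbf Ax:=(M\tilde x^j,\,0)_j,\]
where $\tilde x^j$ is given by \eqref{EqSwitch}. For large $M$ we have $\zeta^T\mathbf B\zeta\ge2\norm\zeta^2$. Hence
\[B:=\mathbf B-I,\qquad A:=\mathbf A,\qquad Q_i:=I+\mathbf S(\mu^i)\quad(i=0,\dots,k),\]
together with $b^j\ge0$ and $x\ge0$, define a standard model of order $k$.

Given $x\ge0$, let $b^j$ be the positive part of $\tilde x^j$. At most one $b^j$ is nonzero. For that index take $z^j$ and $\mu$ from Lemma \ref{LemBlock}(b), and set all other $z^j$ to zero. If there is no such index, take $\mu=0$. Write $\mu=\sum_i\lambda_i\mu^i$ as a convex combination. Then $\zeta^TQ_i\zeta=\norm\zeta^2$ for every $i$, and
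\[\Big(B+\sum_i\lambda_iQ_i\Big)\zeta-Ax=\big(M(b^j-\tilde x^j),\,0\big)_j.\]
The vectors $b^j-\tilde x^j$ are nonnegative and orthogonal to $b^j$. Thus $(\zeta,-\frac12\norm\zeta^2)$ satisfies the KKT conditions and is the unique lower level solution.

Every $b^j\ge0$ occurs for some $x\ge0$. By Lemma \ref{LemModel}, the linear map $\sum_j\Pi^jz^j$ sends $T_\Omega$ onto $\C$.
\end{proof}

\begin{corollary}
There is an MPEC satisfying {\rm(GY)}, with $\dim\Lambda=3$, for which no semidefinite multiplier rule characterizes B-stationarity.
\end{corollary}
\begin{proof}
Apply Theorem \ref{ThUpper} to the three-dimensional cone $\{(a^\alpha)_{|\alpha|=6}\mid a\in\R^3\}$. A linear function of the outputs makes the origin B-stationary exactly when it defines a nonnegative ternary sextic form. The cone of these forms is not a spectrahedral shadow \cite{Sch}. We conclude as in Proposition \ref{PropNoRule}.
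\end{proof}

\section{Necessity of a multiplier set of dimension $k$}
In this section (MPEC) is an arbitrary program satisfying (GY). We first note that in \eqref{EqLin} one may take $\lambda\in\Lambda_0\cap\Lambda(v)$. To see this, write $\lambda=\lambda^0+\lambda^r$ with $\lambda^0\in\Lambda_0$ and $\lambda^r$ a recession direction of $\Lambda$. The form of $H(\lambda^r)$ is nonpositive on $K$, because $\Lambda(\cdot)$ is nonempty there. Optimality of $\lambda$ then gives $v^TH(\lambda^r)v=0$ and $\lambda^0\in\Lambda(v)$. So $v$ maximizes this form over $K$, whence $H(\lambda^r)v\in N_K(v)$, and $\lambda^0$ can replace $\lambda$.

Put
\[X:=\{z\mid\nabla Gz\le0\},\qquad X^+:={\rm span}\,X,\qquad U:=\{u\mid(u,0)\in X^+\},\qquad n_0:=\dim U.\]
By (ii) and the Farkas lemma, $X$ projects onto the $v$-space $\R^m$. Hence so does ${\rm ri}\,X$.

\begin{lemma}\label{LemDim}
There is a matrix $W$ with $X^+=\{(\xi+Wv,v)\mid\xi\in U,\ v\in\R^m\}$ such that, with $\widetilde B:=\phi_y+\phi_xW$,
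\begin{equation}\label{EqPD}
\widetilde B+H(\lambda)\mbox{ is positive definite on }K^+\mbox{ whenever }0\ne(u,v)\in L,\ \lambda\in\Lambda_0\cap\Lambda(v).
\end{equation}
Moreover, every nonempty relatively open subset of $L\setminus\{0\}$ contains a semialgebraic set of dimension at least $n_0$.
\end{lemma}
\begin{proof}
A matrix $W$ representing $X^+$ exists because $X^+$ projects onto $\R^m$. Let $J_0$ be the set of indices $i$ for which $\nabla G_i$ vanishes on $X$. Every vector orthogonal to $X^+$ has the form $\nabla G^T\eta$ with $\eta\ge0$. Evaluating at a point of ${\rm ri}\,X$ shows that $\eta$ is supported in $J_0$. In particular, the inequalities $\nabla G_iz\le0$, $i\in J_0$, define $X^+$.

Let $0\ne(u,v)\in L$, $\lambda\in\E\cap\Lambda(v)$, and $0\ne w\in K^+$ with $\Pi_U\phi_x^Tw=0$. The vector $(\phi_x^Tw,-W^T\phi_x^Tw)$ is orthogonal to $X^+$, so it equals $\nabla G^T\eta$ with $\eta$ as above. Condition (iii) gives $w^T(\widetilde B+H(\lambda))w>0$. Replacing $W$ by $W+\gamma\Pi_U\phi_x^T$ preserves the representation of $X^+$ and adds $\gamma\norm{\Pi_U\phi_x^Tw}^2$ to this form. Since $\E$ is finite, Finsler's lemma gives \eqref{EqPD} for extreme $\lambda$ and large $\gamma$. Convex combinations give the general case.

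Next let $0\ne(\bar\xi+W\bar v,\bar v)\in L\cap{\rm ri}\,X$. The function
\[\vartheta(v):=\tfrac12\max\{v^T(\widetilde B+H(\lambda))v\mid\lambda\in\E\cap\Lambda(\bar v)\}\]
is strongly convex on $K^+$. Hence the inclusion
\[0\in\Pi_{K^+}\big(\phi_x\xi+\tfrac12(\widetilde B-\widetilde B^T)v\big)+\partial\vartheta(v)+N_K(v),\]
posed in $K^+$, has a unique solution $v(\xi)$ that is Lipschitz in $\xi\in U$, and $v(\bar\xi)=\bar v$. For $v$ near $\bar v$, the maximizers of $v^TH(\lambda)v$ over $\E$ belong to $\Lambda(\bar v)$. Therefore $(\xi+Wv(\xi),v(\xi))\in L$ for all $\xi\in U$ near $\bar\xi$. So $L$ has local dimension at least $n_0$ at the given point.

It remains to show that $L\cap{\rm ri}\,X$ is dense in $L\setminus\{0\}$. Consider the auxiliary MPEC with variables $u\in\R^n$ and $(v,r)\in K^+\times\R$ given by
\begin{gather*}
\hat\phi:=(\Pi_{K^+}(\phi_xu+\phi_yv),\,-1),\qquad\hat\Gamma:=\{(v,r)\mid v\in K,\ r+\tfrac12v^TH(\lambda)v\le0\ (\lambda\in\E)\},\\
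\hat G_i:=\nabla G_i(u,v)\quad(i\in J_0),\qquad\hat G_i:=\nabla G_i(u,v)+\norm{(u,v)}^2\quad(i\notin J_0).
\end{gather*}
Describe $K$ by its facet inequalities in $K^+$. The lower level then satisfies the Mangasarian--Fromovitz condition, and its multipliers at the origin form a simplex with vertices indexed by $\E$.

The linear upper level constraints define a subspace. Relative to it the others satisfy the Mangasarian--Fromovitz condition, because ${\rm ri}\,X$ contains a point with $v=0$. Together with Hoffman's error bound this gives MSCQ for $\hat G\le0$. The linearized cone is $L\times\{0\}$, and (ii) and (iii) are inherited from the original program.

By Theorem \ref{ThGY}, every nonzero point of $L$ is thus a limit of positive multiples of nonzero pairs $(u,v)$ coming from feasible points of the auxiliary program. By the KKT conditions these pairs belong to $L$, and by the choice of $\hat G$ they belong to ${\rm ri}\,X$.
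\end{proof}

Let $V$ be the span of a face of $K$, let $\Sigma$ be a face of $\Lambda_0$, and put $\Sigma^+:={\rm span}(\Sigma-\Sigma)$. Denote by $\V=\V(V,\Sigma)$ the set of solutions $(\xi,v,\lambda)$, in the complexification of $U\times V\times{\rm aff}\,\Sigma$, of
\begin{equation}\label{EqVariety}
\Pi_V\big(\phi_x\xi+\widetilde Bv+H(\lambda)v\big)=0,\qquad v^TH(\nu)v=0\quad(\nu\in\Sigma^+).
\end{equation}
For fixed $\lambda$ this system consists of linear equations and at most $\dim\Lambda$ quadratic ones. Call a real solution \emph{regular} if $0\ne(\xi+Wv,v)\in L$ and the Jacobian of \eqref{EqVariety} with respect to $(v,\lambda)$ is invertible. Near a regular point, $\V$ is a complex manifold of dimension $n_0$.

\begin{lemma}\label{LemRegular}
Every nonzero point $(\xi+Wv,v)$ of $L$ comes from a regular point of one of the finitely many sets $\V(V,\Sigma)$.
\end{lemma}
\begin{proof}
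Let $V$ be the span of the smallest face of $K$ containing $v$, so that $N_K(v)\perp V$. The elements of $\Lambda_0\cap\Lambda(v)$ satisfying the first equation in \eqref{EqVariety} form a nonempty polytope. Let $\lambda$ be a vertex of it, and let $\Sigma$ be the smallest face of $\Lambda_0$ containing $\lambda$. Then $\Sigma\subset\Lambda(v)$, which gives the second equation. Since $\lambda$ is a vertex of the polytope and lies in ${\rm ri}\,\Sigma$, the map $\nu\mapsto\Pi_VH(\nu)v$ is injective on $\Sigma^+$.

A vector $(w,\nu)\in V\times\Sigma^+$ in the kernel of the Jacobian satisfies
\[\Pi_V\big((\widetilde B+H(\lambda))w+H(\nu)v\big)=0,\qquad w^TH(\nu')v=0\quad(\nu'\in\Sigma^+).\]
Multiplying the first equation by $w$ and using \eqref{EqPD} gives $w=0$. Injectivity then gives $\nu=0$.
\end{proof}

The \emph{gonality} of an irreducible complex curve is the least degree of a nonconstant rational map from it to the projective line. We use three known facts.
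\begin{enumerate}
\item[(F1)] The degrees of the irreducible components of a set defined by affine equations and at most $s$ quadratic equations add up to at most $2^s$ \cite[Example 8.3.6]{Ful}.
\item[(F2)] The image of a curve under a nonconstant rational map has gonality at most that of the curve \cite[Proposition A.1]{Poo}.
\item[(F3)] Let $\mathcal Z\subset\mathbb P^k$, $k\ge2$, be a smooth hypersurface of degree $p\ge k+1$. If every point of a nonempty Zariski open subset of $\mathcal Z$ lies on an irreducible curve in $\mathcal Z$ of gonality at most $c$, then $c\ge p-k+1$ \cite[Theorem A]{BDELU}.
\end{enumerate}

\begin{theorem}\label{ThLower}
Let $k\ge2$, let $p\ge2^{k-1}+k$ be even, and consider the $k$-dimensional cone
\[\C_{k,p}:=\{c\in\R^{k+1}\mid c_0\ge0,\ c_0^p=c_1^p+\dots+c_k^p\}.\]
If an MPEC satisfies {\rm(GY)} and $\C_{k,p}$ is a linear image of $T_\Omega$, then $\dim\Lambda\ge k$.
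\end{theorem}
\begin{proof}
Suppose that $\pi(L)=\C_{k,p}$ with $\pi$ linear, and that $s:=\dim\Lambda\le k-1$. Let $\mathcal Z\subset\mathbb P^k$ be the hypersurface $c_0^p=c_1^p+\dots+c_k^p$. It is smooth and irreducible.

By Lemma \ref{LemRegular}, $L\setminus\{0\}$ is a finite union of semialgebraic sets. Each is the image of the regular points lying on one $n_0$-dimensional irreducible component of some $\V(V,\Sigma)$. By Lemma \ref{LemDim}, the union of those sets that have dimension $n_0$ is dense in $L\setminus\{0\}$. Hence one of them has a $k$-dimensional image under $\pi$. Let $\W\subset\V$ be the corresponding component.

The regular points on $\W$ form a real semialgebraic set of dimension $n_0$, so they are Zariski dense in $\W$. Consequently
\[f(\xi,v,\lambda):=[\pi(\xi+Wv,v)]\]
is a dominant rational map from $\W$ to $\mathcal Z$. There is a dense Zariski open set $\W^\circ\subset\W$ of smooth points of $\V$ on which $f$ is defined and has rank $k-1$, and on which the projection to $\lambda$ has constant rank.

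Fix $a\in\W^\circ$. We construct a curve of small gonality through $a$ on which $f$ is not constant. Choose a tangent vector $\tau$ of $\W$ at $a$ with $df(\tau)\ne0$, and an affine subspace $\ell$ of the $\lambda$-space, as follows.

\emph{Case 1: $\ker d\lambda\not\subset\ker df$.} Choose $\tau\in\ker d\lambda$ and let $\ell$ be the single point $\lambda(a)$.

\emph{Case 2: $\ker d\lambda\subset\ker df$.} Then ${\rm rank}\,d\lambda\ge k-1\ge s\ge\dim\Sigma$, so the projection to the complexification of ${\rm aff}\,\Sigma$ is a submersion at $a$. Choose any $\tau$ with $df(\tau)\ne0$, and let $\ell$ be the line through $\lambda(a)$ with direction $d\lambda(\tau)\ne0$.

In both cases $\V\cap\{\lambda\in\ell\}$ is near $a$ a complex manifold to which $\tau$ is tangent. Intersect it with an affine subspace through $a$ that is transversal to it and meets its tangent space exactly in $\mathbb C\tau$. The resulting algebraic set $\mathcal X$ is near $a$ a smooth curve tangent to $\tau$. Let $\mathcal Y$ be the irreducible component of $\mathcal X$ through $a$. Then $f$ is not constant on $\mathcal Y$.

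In Case 1, (F1) gives $\deg\mathcal Y\le2^s$, so any nonconstant coordinate function on $\mathcal Y$ has degree at most $2^s$. In Case 2 the map $\lambda:\mathcal Y\to\ell$ is nonconstant. A general fiber avoids the other components of $\mathcal X$. Its points are therefore isolated in the corresponding fiber of $\mathcal X$, and by (F1) there are at most $2^s$ of them. In either case $\mathcal Y$ has gonality at most $2^s$.

By (F2), $f(a)$ lies on a curve in $\mathcal Z$ of gonality at most $2^s$. The set $f(\W^\circ)$ contains a nonempty Zariski open subset of $\mathcal Z$. Now (F3) gives $p-k+1\le2^s\le2^{k-1}$, contrary to the choice of $p$.
\end{proof}

Theorems \ref{ThUpper} and \ref{ThLower} together prove the statement displayed in the introduction.

\begin{example}
Take $k=2$ and $p=4$. The cone over the curve $c_1^4+c_2^4=1$ is a linear image of the tangent cone of a standard model with three quadratic lower level constraints. It is not a linear image of the tangent cone of any MPEC satisfying {\rm(GY)} whose multiplier set is a segment, as it is in \cite[Example 1]{GY}, however many variables and constraints are used.
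\end{example}

\end{document}
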